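# Sharp limits on the persistence of overdispersion in log-concave Langevin diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The centered plug-in estimator of Papp and Sherlock bounds, in expectation, the squared 2-Wasserstein distance between a Markov chain and its target, provided that the chain remains overdispersed. We determine how much of this guarantee survives for the Langevin diffusion on a strongly log-concave target with condition number $\kappa$, started from the target dilated by a factor of two. For every $\kappa>1$, we construct $d$-dimensional targets for which the expected bound levels off at $o(d)$, with any subexponential number of chains, while the squared distance is still of order $d$. We then find the largest fraction of the initial distance that can remain when the expected bound is at most zero. In high dimension and with subexponentially many chains, this fraction is of order $(\kappa-1)^3$ as $\kappa\to1$, and equals $1-(4\pi^2/9+o(1))/\log\kappa$ as $\kappa\to\infty$. In the same two limits, we find how far the total variance can fall below that of the target. For large $\kappa$, the answer has a transition at dilation factor two.

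**Keywords:** convergence diagnostics, gradient flow, Langevin diffusion, overdispersion, Wasserstein distance.

## 1 Introduction

Multiple-chain convergence diagnostics commonly assume that chains which start more dispersed than their target stay that way (Gelman and Rubin, 1992). Papp and Sherlock (2022) gave this assumption a precise form, and derived from it an upper bound on the Wasserstein distance to stationarity which can be computed from samples. They studied the persistence of overdispersion analytically for Gaussian targets. In simulations, they found that it persisted for unimodal targets and could fail for multimodal ones.

This leaves open whether the guarantee extends to strongly log-concave targets. We show that it does not, even for targets arbitrarily close to a Gaussian and a start which is an exact dilation of the target. We then measure the worst possible failure, with matching upper and lower bounds for small and for large condition numbers.

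### 1.1 Centered bounds and overdispersion

Let $\hat\nu_n,\hat\mu_n,\hat\mu_n'$ be independent empirical measures of $n$ independent draws from $\nu,\mu,\mu$. The expectation of the centered plug-in estimator is
$$u_n(\nu,\mu)=\mathbb E\left[\mathcal W_2^2(\hat\nu_n,\hat\mu_n)-\mathcal W_2^2(\hat\mu_n',\hat\mu_n)\right].$$
For continuous distributions with finite second moments, call $\nu$ *overdispersed* with respect to $\mu$ if the optimal transport map from $\nu$ to $\mu$ is 1-Lipschitz. Under this condition, Papp and Sherlock (2022, Theorem 1) prove that
$$u_n(\nu,\mu)\ge \mathcal W_2^2(\nu,\mu)\qquad\text{for all }n\ge1. \tag{1}$$
They apply (1) with $\nu$ the time-$t$ marginal $\pi_t$ of a Markov chain and $\mu$ its target $\pi_\infty$, so that $n$ is the number of chains. The revised version of their paper also proposes a hedged estimator, which takes the larger of the two estimates obtained by exchanging $\mu$ and $\nu$.

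### 1.2 Overview of results

We consider the Langevin diffusion on a strongly log-concave target with condition number at most $\kappa$, started from the target dilated by a factor $\lambda>1$.

Theorem 1 gives an example of false convergence for every $\kappa>1$. After a fixed time, both orientations of the expected bound are $O(\sqrt{d\log 2n})$, while the squared distance at that time is of order $d$.

Theorems 2 and 3 identify the worst cases below. The first row concerns high dimension and subexponentially many chains. The other rows optimize over the dimension.

| Worst case over targets and times | $\kappa\to1$ | $\kappa\to\infty$ |
|---|---|---|
| Fraction of the initial distance left when $u_n\le0$, for $\lambda=2$ | $\Theta((\kappa-1)^3)$ | $1-\dfrac{4\pi^2/9+o(1)}{\log\kappa}$ |
| Standard deviation relative to the target, for $1<\lambda\le2$ | $1-\Theta((\kappa-1)^4)$ | $2-\lambda+(\lambda-1)\dfrac{\pi^2+o(1)}{\log\kappa}$ |
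| The same, for $\lambda>2$ | $1-\Theta((\kappa-1)^4)$ | $\Theta(\kappa^{-1/2})$ |

Theorem 4 shows that even $(cd)^{d/4}$ chains need not restore inequality (1).

### 1.3 Organization of the paper

Section 2 states the results and the winding inequality behind the sharp constants. Section 3 discusses their scope and related work. Appendix A collects the published facts that we use, and Appendix B contains the proofs.

### 1.4 Notation

The symbol $\pi$ without a subscript is the usual constant. We write $|\cdot|$ for the Euclidean norm, $\|Y\|=(\mathbb E|Y|^2)^{1/2}$, and $\operatorname{sd}(\nu)=(\operatorname{tr}\operatorname{Cov}\nu)^{1/2}$. Dots denote time derivatives. Positive constants $c,C$ may change between lines, and never depend on $d$, $n$ or $t$.

## 2 Limits on the persistence of overdispersion

### 2.1 Assumptions and main results

**Assumption 1** (Target). The target $\pi_\infty\propto e^{-V}$ belongs to the class $\mathcal C_d(\kappa)$. That is, $V:\mathbb R^d\to\mathbb R$ is $m$-strongly convex and has an $M$-Lipschitz gradient, for some $0<m\le M\le\kappa m$. We write $\bar x$ for the mean of the target and $\sigma=\operatorname{sd}(\pi_\infty)$.

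**Assumption 2** (Dynamics and start). For some $\lambda>1$, $\pi_t$ is the law of $X_t$, where
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t,\qquad X_0=\bar x+\lambda(X-\bar x),\quad X\sim\pi_\infty .$$

Both assumptions hold throughout. Put $W_t=\mathcal W_2(\pi_t,\pi_\infty)$. The optimal map from $\pi_0$ to $\pi_\infty$ is $1/\lambda$-Lipschitz, so the start is overdispersed and $W_0=(\lambda-1)\sigma$. Papp and Sherlock (2022) use this start, with $\lambda=2$, in several experiments.

For a Gaussian target with covariance $\Sigma$, the marginal $\pi_t$ is Gaussian with covariance $\Sigma(I+(\lambda^2-1)e^{-2t\Sigma^{-1}})$. It is overdispersed for all $t$, so (1) always applies. Our first result shows that this conclusion is unstable.

**Theorem 1** (False convergence). *For every $\kappa>1$ and $\lambda>1$ there are $c,C,t_0>0$ with the following property. For every $d\ge4$ there is a smooth symmetric target in $\mathcal C_d(\kappa)$, within total variation distance $Ce^{-cd}$ of $\mathcal N_d(0,I_d)$, such that for all $t\ge t_0$ and $n\ge1$,*
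$$|u_n(\pi_t,\pi_\infty)|+|u_n(\pi_\infty,\pi_t)|\le C\sqrt{d\log 2n},\qquad W_t\ge ce^{-2t}\sqrt d-C .$$

**Remark 1** (On mixing times). Take a threshold $\delta_d$ for the squared distance, with $\sqrt{d\log 2n}\ll\delta_d\ll d$. The expected bound starts at order $d$, and both orientations stay below $\delta_d$ in absolute value from time $t_0$ onwards. The true time needed to reach the threshold is at least $\frac14\log(d/\delta_d)-C$.

We next ask what can be concluded when the bound reaches zero.

**Definition 1** (Undetected error). With $\lambda=2$, let
$$\Gamma_{d,n}(\kappa)=\sup\{W_t/W_0:\ \pi_\infty\in\mathcal C_d(\kappa),\ t\ge0,\ u_n(\pi_t,\pi_\infty)\le0\},$$
where $\sup\emptyset=0$.

Since $W_t$ is non-increasing, $\Gamma_{d,n}\le1$. If (1) held at all times, $\Gamma_{d,n}$ would be zero.

**Theorem 2** (Sharp size of the undetected error). *For every $\kappa>1$ there are $\gamma>0$ and $d_0$ such that the following hold for all $d\ge d_0$ and $1\le n\le e^{\gamma d}$.*

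*(i) If $\kappa\le2$, then $c(\kappa-1)^3\le\Gamma_{d,n}(\kappa)\le C(\kappa-1)^3$, with universal $c,C>0$.*

*(ii) As $\kappa\to\infty$, uniformly over these $d$ and $n$,*
$$\Gamma_{d,n}(\kappa)=1-\frac{4\pi^2/9+o(1)}{\log\kappa}.$$

Part (i) gives a guarantee for nearly Gaussian targets that does not assume persistence. Part (ii) shows that, for ill-conditioned targets, the bound can reach zero when almost none of the initial distance has been removed.

The next result concerns the diffusion alone. Let
$$S_\lambda(\kappa)=\inf\{\operatorname{sd}(\pi_t)/\operatorname{sd}(\pi_\infty):\ d\ge1,\ \pi_\infty\in\mathcal C_d(\kappa),\ t\ge0\}.$$

**Theorem 3** (Sharp loss of dispersion). *Fix $\lambda>1$. The following hold, with $c,C>0$ depending only on $\lambda$.*

*(i) If $1<\kappa\le2$, then $c(\kappa-1)^4\le1-S_\lambda(\kappa)\le C(\kappa-1)^4$.*

*(ii) If $\lambda\le2$, then as $\kappa\to\infty$,*
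$$S_\lambda(\kappa)=2-\lambda+(\lambda-1)\frac{\pi^2+o(1)}{\log\kappa}.$$

*(iii) If $\lambda>2$, then $\kappa^{-1/2}\le S_\lambda(\kappa)\le C\kappa^{-1/2}$ for all $\kappa>1$.*

**Remark 2** (On wider starts). For large $\kappa$ and $\lambda\le2$, an initial excess $\lambda-1$ in relative standard deviation can turn into a deficit of almost the same size. Widening the start therefore makes the worst case worse. A twofold dilation can already collapse to a vanishing fraction of the target's variance.

The estimator is consistent, so $u_n(\pi_t,\pi_\infty)$ is positive for large enough $n$ whenever $W_t>0$. However, inequality (1) can fail far beyond the exponential range.

**Theorem 4** (Superexponentially many chains). *For every $\kappa>1$ and $\lambda>1$ there are $c,T>0$ such that, for all large $d$, some target in $\mathcal C_d(\kappa)$ satisfies*
$$u_n(\pi_T,\pi_\infty)\le W_T^2-c\,d\,n^{-2/d}\qquad\text{for all }1\le n\le(cd)^{d/4}.$$

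### 2.2 A winding inequality

The constants in Theorems 2 and 3 are squares of angles. Define the excess second moment
$$D_t=\mathbb E|X_t-\bar x|^2-\sigma^2=u_1(\pi_t,\pi_\infty).$$
When $W_t>0$, define $\ell_t\ge0$ and $\theta_t\in[0,\pi]$ by
$$W_t=W_0e^{-\ell_t},\qquad D_t=W_t^2+2\sigma W_t\cos\theta_t . \tag{2}$$
Thus $\theta_t$ is the angle, seen from the target, between $\pi_t$ and the direction of dilation. In particular, $\theta_0=0$.

**Proposition 1** (Winding inequality). *Whenever $W_t>0$,*
$$\theta_t^2\le\ell_t(\ell_t+\log2\kappa),\qquad \operatorname{sd}(\pi_t)\ge\sigma+W_t\cos\theta_t .$$

To turn through an angle $\theta$ around the target, the diffusion must therefore reduce its log-distance by about $\theta^2/\log\kappa$ when $\kappa$ is large. Lemma 4 in Appendix B attains this rate with a trajectory close to a logarithmic spiral. When $W_t\approx\sigma$, the quantity $D_t$ vanishes near the angle $2\pi/3$, and the variance can vanish only near the angle $\pi$.

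## 3 Discussion

### 3.1 General remarks

Our statements about the estimator concern its expectation, which is the sense in which (1) is a bound. They are worst-case statements. Theorem 2(i) shows that the undetected error is small near the Gaussian, which is consistent with the good behaviour reported in simulations.

We work in continuous time. For a fixed target, the unadjusted Langevin algorithm and its stationary distribution converge in $\mathcal W_2$ to the diffusion and its target as the step size vanishes (Durmus and Moulines, 2019). Since $u_n$ is $\mathcal W_2$-continuous, each strict violation of (1) at a fixed time also occurs for that algorithm, with small steps and started from a dilation of its own stationary distribution.

For the Gibbs sampler, care is needed even in the Gaussian case. The proof of Papp and Sherlock (2022, Theorem 8) uses the Loewner ordering of the covariances. This holds for dilations, but does not follow from overdispersion. For example, let $X$ be a centered bivariate Gaussian with unit variances and correlation $15/16$, and start from $AX$, where
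$$A=\begin{pmatrix}5&-2\\-2&2\end{pmatrix}\succeq I_2.$$
This start is overdispersed, but its second coordinate has variance $1/2$. A Gibbs sampler which begins by updating the first coordinate then behaves as if started from $X/\sqrt2$. Its total variance is below that of the target after every sweep.

### 3.2 Additional related work

It is well known that convergence diagnostics can fail. Bhatnagar et al. (2011) prove computational hardness results, Brown (2026) proves that diagnostics can be unreliable for independence samplers, and Matsui Smola (2026) proves an impossibility result for finite lists of diagnostics. Our setting is more favourable to the diagnostic, as it has a strongly log-concave target and an exactly dilated start. We are not aware of earlier counterexamples or sharp bounds in this setting.

Several ingredients have precedents. Deterministic limits for the radial component of a high-dimensional chain appear in Christensen et al. (2005). Cao et al. (2026) mislead Langevin dynamics by changing the score on a set of exponentially small probability. Our planar representation of $\pi_t$ uses the cone structure of Wasserstein space (Takatsu and Yokota, 2012). Spiralling trajectories of convex gradient flows are studied by Manselli and Pucci (1991) and Daniilidis et al. (2010). The proof of Proposition 1 is in the spirit of path length estimates for gradient flows; see Gupta et al. (2021), who obtain the order $\sqrt{\log\kappa}$ for quadratics.

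### 3.3 Further work

The extremal targets in Theorems 2 and 3 are not symmetric, and the mean of the diffusion moves. We have not determined the sharp undetected error for symmetric targets or for the hedged estimator. Metropolis-adjusted chains with practical step sizes also remain to be treated.

## A Additional background

**Contraction.** By strong convexity, two Langevin diffusions driven by the same Brownian motion satisfy $|X_t-X_t'|\le e^{-mt}|X_0-X_0'|$. In particular, $W_t$ is non-increasing.

**Gradient flow structure.** Let $F_t=\operatorname{KL}(\pi_t\,|\,\pi_\infty)$, and suppose that $F_0<\infty$. Then $F_t$ and the curve $(\pi_t)$ are absolutely continuous on bounded intervals. If $|\dot\pi_t|$ denotes the speed of the curve in $\mathcal W_2$, then for almost every $t$,
$$\dot F_t=-|\dot\pi_t|^2,\qquad F_t\le-W_t\dot W_t . \tag{3}$$
See Ambrosio et al. (2008, Theorems 2.4.15, 11.2.1 and 11.2.8). Talagrand's inequality (Otto and Villani, 2000) gives
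$$F_t\ge mW_t^2/2. \tag{4}$$

**Concentration.** For every Lipschitz function $f$,
$$\mathbb E\,e^{f-\mathbb Ef}\le\exp\{\operatorname{Lip}(f)^2/(2m)\} \tag{5}$$
under $\pi_\infty$. For smooth $V$, the same holds under the law of $X_t$ given $X_0$. See Bakry et al. (2014, Proposition 5.4.1, Theorem 5.5.2 and Corollary 5.7.2).

**Moreau envelopes.** For a finite convex function $G$ and $L>0$, the function $\varphi(z)=\min_{z'}\{G(z')+L|z-z'|^2/2\}$ is convex and has an $L$-Lipschitz gradient. The minimizer satisfies $\nabla\varphi(z)=L(z-z')\in\partial G(z')$ (Moreau, 1965).

## B Proofs

### B.1 Reduction to second moments

**Lemma 1.** *Let $X\sim\mu$ have mean $\bar x$ and satisfy $\mathbb Ee^{\langle v,X-\bar x\rangle}\le e^{\tau^2|v|^2/2}$ for all $v$. If $Y\sim\nu$ has a finite second moment, then*
$$\left|u_n(\nu,\mu)-\left(\|Y-\bar x\|^2-\|X-\bar x\|^2\right)\right|\le2\tau\sqrt{2\log n}\;\mathcal W_2(\nu,\mu).$$

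*Proof.* Take $\bar x=0$. Let $(X_i,Y_i)$ be independent draws from an optimal coupling, and let $Z_i\sim\mu$ be independent of these and of each other. Expanding the squared costs gives
$$u_n(\nu,\mu)=\|Y\|^2-\|X\|^2-\frac2n\,\mathbb E\Big[\max_p\sum_i\langle Y_i,Z_{p(i)}\rangle-\max_p\sum_i\langle X_i,Z_{p(i)}\rangle\Big],$$
where $p$ ranges over permutations. The bracket lies between $-\sum_i\max_j\langle X_i-Y_i,Z_j\rangle$ and $\sum_i\max_j\langle Y_i-X_i,Z_j\rangle$. Conditionally on the pairs, apply the sub-Gaussian maximal inequality $\mathbb E\max_j\langle v,Z_j\rangle\le\tau|v|\sqrt{2\log n}$. Finally, $\mathbb E|X_i-Y_i|\le\mathcal W_2(\nu,\mu)$. ∎

Let $v_t=\operatorname{sd}(\pi_t)^2$. By Itô's formula,
$$\dot v_t=2d-2\,\mathbb E\langle X_t-\mathbb EX_t,\nabla V(X_t)-\nabla V(\mathbb EX_t)\rangle\in[2d-2Mv_t,\ 2d-2mv_t].$$
Applying this first at stationarity, and then with $v_0=\lambda^2\sigma^2$, gives
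$$d/M\le\sigma^2\le d/m,\qquad v_t\ge d/M\ge\sigma^2/\kappa. \tag{6}$$
By (5), the target satisfies Lemma 1 with $\tau^2=1/m\le\kappa\sigma^2/d$. Hence
$$|u_n(\pi_t,\pi_\infty)-D_t|\le2\eta\sigma W_t,\qquad\text{where }\eta=\sqrt{2\kappa(\log n)/d}. \tag{7}$$

### B.2 Bounds valid for all targets

*Proof of Proposition 1.* Take $\bar x=0$.

**A planar representation.** For $Y\sim\nu\ne\delta_0$, let $\psi(\nu)\in[0,\pi]$ be the smallest $L^2$ angle between $Y$ and $X\sim\pi_\infty$ over all couplings. It is attained by an optimal coupling. Define the complex number $\zeta(\nu)=\|Y\|e^{i\psi(\nu)}$. By the law of cosines, $|\zeta(\nu)-\sigma|=\mathcal W_2(\nu,\pi_\infty)$. Comparing with (2),
$$\zeta(\pi_t)=\sigma+W_te^{i\theta_t}.$$
Under an optimal coupling,
$$\sigma\operatorname{Re}\zeta(\nu)=\mathbb E\langle Y,X\rangle=\mathbb E\langle Y-\mathbb EY,X\rangle\le\sigma\operatorname{sd}(\nu).$$
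This proves the second claim.

The map $\zeta$ is 1-Lipschitz. To see this, couple $Y\sim\nu$ and $Y'\sim\nu'$ optimally. By the gluing lemma and the triangle inequality for angles, $|\psi(\nu)-\psi(\nu')|$ is at most the angle between $Y$ and $Y'$. The law of cosines then gives $|\zeta(\nu)-\zeta(\nu')|\le\|Y-Y'\|$.

**The initial entropy.** Integration by parts gives $\mathbb E\langle X,\nabla V(X)\rangle=d$. By smoothness of $V$ and (6),
$$\begin{aligned}F_0&=\mathbb E[V(\lambda X)-V(X)]-d\log\lambda\\&\le d(\lambda-1-\log\lambda)+\tfrac12M(\lambda-1)^2\sigma^2\le MW_0^2 .\end{aligned}$$

**Dissipation.** While $W_t>0$, both $\ell_t$ and $\theta_t$ are absolutely continuous. Since $\zeta$ is 1-Lipschitz, (3) and (4) give, almost everywhere,
$$-\dot F_t\ge W_t^2(\dot\ell_t^2+\dot\theta_t^2),\qquad 0<F_t\le W_t^2\dot\ell_t .$$
Dividing, integrating and applying Cauchy–Schwarz, for $t>0$,
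$$\log\frac{F_0}{F_t}\ge\int_0^t\Big(\dot\ell_r+\frac{\dot\theta_r^2}{\dot\ell_r}\Big)dr\ge\ell_t+\frac{\theta_t^2}{\ell_t}.$$
By (4) and the bound on $F_0$, the left-hand side is at most $\log2\kappa+2\ell_t$. This proves the first claim. ∎

Near the Gaussian we use a different comparison. Rescaling space and time leaves the ratios in Theorems 2 and 3, and the sign of $u_n$, unchanged. We may therefore take $m=1$.

**Lemma 2.** *Let $m=1$, $M\le1+\varepsilon$, $\bar x=0$ and $K=\lambda^2-1$. With $C$ depending only on $\lambda$,*
$$W_t\le K\sigma\left(\tfrac12e^{-2t}+\varepsilon e^{-t}\right),\qquad|\mathbb EX_t|\le K\sigma\varepsilon e^{-t},$$
$$D_t\ge K\sigma^2\left(\tfrac12e^{-2t}-C\varepsilon^2e^{-t}\right).$$

*Proof.* Write $V(x)=|x|^2/2+R(x)$, so that $\nabla R$ is $\varepsilon$-Lipschitz. For $X\sim\pi_\infty$ we have $\mathbb E\nabla R(X)=0$. Comparing two independent copies of $X$ then gives $\|\nabla R(X)\|\le\varepsilon\sigma$.

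**Comparison with a dilation.** Put $\lambda_t=(1+Ke^{-2t})^{1/2}$, so that $\dot\lambda_t=1/\lambda_t-\lambda_t$. Let
$$d\tilde X_t=-\lambda_t^{-2}\nabla V(\tilde X_t)\,dt+\sqrt2\,\lambda_t^{-1}dB_t,\qquad\tilde X_0=X .$$
This is a time change of the stationary diffusion, so $\tilde X_t\sim\pi_\infty$. The process $Y_t=\lambda_t\tilde X_t$ starts at $X_0$ and satisfies
$$dY_t=(-\nabla V(Y_t)+\xi_t)\,dt+\sqrt2\,dB_t,\qquad\xi_t=\nabla R(\lambda_t\tilde X_t)-\lambda_t^{-1}\nabla R(\tilde X_t).$$
Here $\|\xi_t\|\le\varepsilon\sigma(\lambda_t-1)+\varepsilon\sigma(1-1/\lambda_t)\le K\sigma\varepsilon e^{-2t}$. Strong convexity gives
$$\|X_t-Y_t\|\le\int_0^te^{-(t-r)}\|\xi_r\|\,dr\le K\sigma\varepsilon e^{-t}.$$
The first two claims follow, because $\mathbb EY_t=0$ and $\lambda_t-1\le Ke^{-2t}/2$.

**The second moment.** Itô's formula and stationarity give
$$\dot D_t=-2D_t-2\left(\mathbb E\langle X_t,\nabla R(X_t)\rangle-\mathbb E\langle X,\nabla R(X)\rangle\right).$$
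Using an optimal coupling, the bracket is at most $\varepsilon W_t(\|X_t\|+\sigma)\le(\lambda+1)\varepsilon\sigma W_t$. Since $D_0=K\sigma^2$, the bound on $W_t$ yields
$$D_t\ge K\sigma^2\left(e^{-2t}-(\lambda+1)\varepsilon te^{-2t}-2(\lambda+1)\varepsilon^2e^{-t}\right).$$
Finally, use $(\lambda+1)\varepsilon t\le\frac12+\frac12(\lambda+1)^2\varepsilon^2t^2$ and $t^2e^{-t}\le1$. ∎

### B.3 Construction of the examples

#### B.3.1 Embedding a low-dimensional flow

Let $k\in\{1,2\}$, $j\in\{0,1\}$, $N\ge1$ and $d=k(N+1)+j$. Write $x=(x_1,\dots,x_k,y)$, with $x_i\in\mathbb R^{N+1}$ and $y\in\mathbb R^j$. Given a function $\varphi$ of $z=(a,s)\in[0,\infty)^k\times\mathbb R^j$, define
$$Z(x)=N^{-1/2}(|x_1|,\dots,|x_k|,y),\qquad V(x)=\tfrac12|x|^2+N\varphi(Z(x)), \tag{8}$$
$$H(z)=\tfrac12|z|^2-\sum_i\log a_i+\varphi(z).$$
Let $z_\infty$ be the point with all $a_i=1$ and $s=0$. Let $z_t=(a_t,s_t)$ solve
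$$\dot z_t=-\nabla H(z_t),\qquad z_0=\lambda z_\infty .$$
Finally, let $\omega_z$ be the law under which $y=\sqrt Ns$ and the $x_i$ are independent and uniform on the centered spheres of radii $\sqrt Na_i$.

**Lemma 3.** *Suppose that $V$ in (8) is $m$-strongly convex with a Lipschitz gradient, and that $\nabla\varphi(z_\infty)=0$. Then $\mathcal W_2(\pi_t,\omega_{z_t})\le C$ for all $t\in[0,\infty]$, where $C$ depends only on $m$ and $\lambda$. Consequently, uniformly in $t$,*
$$\begin{gathered}W_t=\sqrt N|z_t-z_\infty|+O(1),\qquad\operatorname{sd}(\pi_t)=\sqrt N|a_t|+O(1),\\ D_t=N(|z_t|^2-k)+O(\sqrt N).\end{gathered} \tag{9}$$

*Proof.* Restricting $V$ to fixed directions of the $x_i$ shows that $H$ is $m$-strongly convex. Its minimizer is $z_\infty$, and it diverges as any $a_i\to0$. The flow therefore exists for all time, and $|z_t-z_\infty|$ decays at rate at least $m$.

Each block has dimension at least two, so by Girsanov's theorem it almost surely never hits zero. Itô's formula for $Z_t=Z(X_t)$ gives
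$$dZ_t=-\nabla H(Z_t)\,dt+\sqrt{2/N}\,d\tilde B_t,$$
for a Brownian motion $\tilde B$ in $\mathbb R^{k+j}$. As $k+j\le3$, strong convexity gives
$$\|Z_t-z_t\|^2\le e^{-2mt}\|Z_0-z_0\|^2+3/(mN).$$
The same estimate applies to the stationary diffusion and the constant solution $z_\infty$. Letting $t\to\infty$ there gives $\|Z(X)-z_\infty\|^2\le3/(mN)$ for $X\sim\pi_\infty$.

The blocks have mean zero, so it follows that $|\bar x|\le C$ and $\|Z_0-z_0\|^2\le C/N$. Hence $\|Z_t-z_t\|^2\le C/N$ for all $t$.

The law $\pi_t$ is invariant under separate rotations of the blocks. Keeping their directions and replacing $Z_t$ by $z_t$ thus couples $\pi_t$ with $\omega_{z_t}$, at squared cost $N\|Z_t-z_t\|^2\le C$. For (9), note that $\mathcal W_2(\omega_z,\omega_{z'})=\sqrt N|z-z'|$, and that standard deviations and root second moments are 1-Lipschitz in $\mathcal W_2$. ∎

If $\varphi$ is smooth and vanishes whenever some $a_i<1/2$, then the Hessian of $N\varphi(Z(x))$ has the eigenvalues of $\nabla^2\varphi$, together with the numbers $\partial_{a_i}\varphi/a_i$. In that case,
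$$\|\nabla^2V-I_d\|_{\rm op}\le\max\{\sup\|\nabla^2\varphi\|_{\rm op},\ 2\sup|\nabla\varphi|\}. \tag{10}$$

#### B.3.2 A spiral for large condition numbers

Take $k=j=1$ and identify $z=(a,s)$ with $a+is$, so that $z_\infty=1$.

**Lemma 4.** *There are universal constants $b_0,C_0$ with the following property. Let $b\ge b_0$, $0<\theta_*\le\pi-2/b$ and $0<a_*<1$. There is a function $\varphi$, independent of $N$, which satisfies the hypotheses of Lemma 3 with*
$$m=1,\qquad M\le C_\lambda b^4a_*^{-2}e^{b\theta_*}.$$
*At some time $t$, its flow satisfies*
$$z_t=1+(\lambda-1)e^{-\ell+i\theta},\qquad0<\theta\le\theta_*,\qquad0<\ell\le\theta_*/b+C_0/b^2,$$
*and either $\theta=\theta_*$ or $a_t=a_*$.*

*Proof.* **The potential.** Let $J=[-b^{-2},\theta_*+b^{-2}]$, an interval of length less than $\pi$. Put
$$A=(\lambda+1)be^{b\theta_*}/a_*,\qquad g_\vartheta=e^{-b\vartheta}(1-ib)e^{i\vartheta},$$
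$$G(z)=A\max\Big\{0,\ \max_{\vartheta\in J}\langle g_\vartheta,z-1\rangle\Big\},$$
where the inner product is that of $\mathbb R^2$. For large $b$, the function $G$ is convex and $2bA$-Lipschitz. It is non-decreasing in $a$, because $\cos\vartheta+b\sin\vartheta\ge0$ on $J$.

If $z=1+\rho e^{i\theta}$, then
$$\langle g_\vartheta,z-1\rangle=\rho e^{-b\vartheta}\{\cos(\theta-\vartheta)-b\sin(\theta-\vartheta)\}.$$
Its derivative in $\vartheta$ is $\rho e^{-b\vartheta}(1+b^2)\sin(\theta-\vartheta)$. For $\theta$ in the interior of $J$, the maximum is therefore at $\vartheta=\theta$, and
$$G(z)=A\rho e^{-b\theta},\qquad\nabla G(z)=Ag_\theta. \tag{11}$$

Let $\varphi$ be the Moreau envelope of the convex function $(a,s)\mapsto G(|a|,s)$, with
$$L=\frac{8b^3A}{a_*\min(1,\lambda-1)}.$$
The function $NG(Z(x))$ is convex on $\mathbb R^d$. Its Moreau envelope with the same $L$ is $N\varphi(Z(x))$, since the minimizing block can be taken parallel to $x_1$. Hence $m=1$ and $M=1+L$ are admissible. Also $\varphi\ge0=\varphi(1)$, so $\nabla\varphi(1)=0$.

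**The flow.** Consider the region of points $z=1+\rho e^{i\theta}$ with
$$0\le\theta\le\theta_*,\qquad(\lambda-1)/2\le\rho\le\lambda-1,\qquad a\ge a_* .$$
The minimizer $z'$ in the envelope satisfies $|z-z'|\le2bA/L=a_*\min(1,\lambda-1)/(4b^2)$. It therefore has positive real part, and its angle $\theta'$ about 1 satisfies $|\theta'-\theta|<b^{-2}$. By (11), $\nabla\varphi(z)=Ag_{\theta'}$.

Put $P=Ae^{-b\theta'}$. The remaining part of $\nabla H$ is $z-1/a$, whose modulus is at most $(\lambda+1)/a_*\le2P/b$. Within the region, with universal implied constants,
$$\dot\rho+i\rho\dot\theta=e^{-i\theta}\dot z=P\{-1+ib+O(1/b)\}.$$
For large $b$, the radius decreases strictly and the angle increases at a rate bounded below. Moreover,
$$-\frac{d\log\rho}{d\theta}=\frac1b+O(b^{-2}).$$
The flow starts at $\rho=\lambda-1$ and $\theta=0$, and $\log\rho$ decreases by less than $\log2$ within the region. The flow must therefore reach $\theta=\theta_*$ or $a=a_*$. Integrating the last display gives the bound on $\ell$. ∎

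#### B.3.3 A perturbation for small condition numbers

The next example uses the initial excess in the radius to excite the more slowly relaxing coordinate $s$. That coordinate later pulls the radius below its equilibrium value.

**Lemma 5.** *Let $k=j=1$ and $0<\varepsilon\le1$. There is a function $\varphi$, independent of $N$, which satisfies the hypotheses of Lemma 3 with $1/2\le m\le M\le2$ and $M\le(1+\varepsilon)m$. At some time $T$, its flow satisfies*
$$|z_T|<1,\qquad a_T\le1-c\varepsilon^4,\qquad s_T\ge c\varepsilon^3,$$
*where $c>0$ depends only on $\lambda$.*

*Proof.* Put $K=\lambda^2-1$. Choose a smooth function $g$, compactly supported in $(-3/4,\infty)$, such that $g(q)=q$ near zero and
$$\int_0^\infty e^tg(Ke^{-2t})\,dt=-1.$$
The integral can be adjusted by adding a bump supported in $(0,K)$. Choose a smooth compactly supported $h$ with $h(s)=s$ for $|s|\le\lambda$, and set
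$$\varphi(a,s)=\alpha g(a^2-1)h(s).$$
Then $\nabla\varphi(z_\infty)=0$, and (10) gives $\|\nabla^2V-I_d\|_{\rm op}\le C\alpha$.

We study the flow as $\alpha\downarrow0$, with constants depending only on $\lambda$. Since $|z_t-z_\infty|\le\lambda-1$, we have $h(s_t)=s_t$. With $q=a^2-1$, the equations are
$$\dot s=-s-\alpha g(q),\qquad\dot q=-2q-4\alpha(1+q)g'(q)s,\qquad s_0=0,\quad q_0=K.$$
Define $T$ by $e^{-T}=\alpha^2/K$. The flow contracts at rate $1-C\alpha$ and $\alpha T\to0$, so $|q_t|\le Ce^{-t}$ on $[0,T]$.

As $|g(q)|\le C|q|$, the first equation gives $|s_t|\le C\alpha Te^{-t}$ on this interval. The second then gives $|q_t-Ke^{-2t}|\le C\alpha^2Te^{-t}$. Substituting this into the first equation,
$$s_t=-\alpha e^{-t}\int_0^te^rg(q_r)\,dr=\alpha e^{-t}\{1+O(e^{-t})+O(\alpha^2T^2)\}.$$
Since $(1+q_t)g'(q_t)=1+O(e^{-t})$, the second equation yields
$$q_T=Ke^{-2T}-4\alpha^2e^{-T}(1+o(1)).$$
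Therefore
$$q_T=-(3+o(1))\alpha^4/K,\qquad s_T=(1+o(1))\alpha^3/K .$$
In particular, $|z_T|^2-1=q_T+s_T^2<0$ for small $\alpha$. Take $\alpha$ to be a sufficiently small constant multiple of $\varepsilon$. ∎

### B.4 Main results

*Proof of Theorem 1.* Take $k=2$, with $j\in\{0,1\}$ chosen by the parity of $d$. Our $\varphi$ will not depend on $s$, so $s_t=0$ and we omit this coordinate. Use polar coordinates
$$z-z_\infty=\frac{\rho}{\sqrt2}\{(1,1)\cos\theta+(1,-1)\sin\theta\}.$$
The flow starts at $\rho_0=\sqrt2(\lambda-1)$ and $\theta_0=0$. We will steer it exactly onto the circle $|z|^2=2$.

**A family of potentials.** Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, zero on $[0,1]$ and one on $[2,\infty)$. Put $\delta=\min(1/40,\rho_0)$. For $0<r<\delta/4$, let
$$\chi(\rho)=\chi_0(\rho/r)\{1-\chi_0(2\rho/\delta)\},\qquad\varphi_\alpha=-\alpha\chi(\rho)\rho^2\cos(\theta-3\pi/4).$$
The cutoff $\chi$ vanishes outside $[r,\delta]$ and equals one on $[2r,\delta/2]$. Both $\rho\chi'$ and $\rho^2\chi''$ are bounded uniformly in $r$. Hence the first two derivatives of $\varphi_\alpha$ are bounded by $C\alpha$, uniformly in $r$.

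By (10), we can fix $\alpha_0>0$, independently of $r$, such that every $\alpha\in[0,\alpha_0]$ gives a target in $\mathcal C_d(\kappa)$ with $m\ge1/2$ and $|\nabla\varphi_\alpha|\le\rho$.

**Turning the flow.** Strong convexity gives $\dot\rho\le-\rho/2$. By symmetry, $\theta=0$ until $\rho$ reaches $\delta$. From then on, the identity $a-1/a=2(a-1)-(a-1)^2/a$ gives
$$\dot\rho\ge-4\rho,\qquad\dot\theta=-\alpha\chi(\rho)\sin(\theta-3\pi/4)+E_t,\qquad|E_t|\le2\rho .$$
The integral of $|E_t|$ over this remaining time is at most $4\delta\le0.1$.

Take $\alpha=\alpha_0$. The quantity $\beta=|\theta-3\pi/4|$ starts at $3\pi/4$ and increases by at most $0.1$ over any interval. While $\chi=1$ and $\beta\ge0.1$, it satisfies $\dot\beta\le-\alpha_0\sin(0.1)+|E_t|$ almost everywhere.

The flow spends time at least $\frac14\log(\delta/(4r))$ in the region where $\chi=1$. Fix $r$ so small that this exceeds $\pi/(\alpha_0\sin0.1)$. Then $\beta$ reaches $0.1$ before $\rho$ reaches $2r$, and stays at most $0.2$ afterwards.

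**Landing on the circle.** Put $t_0=2\log(\rho_0/r)$. For every $\alpha\in[0,\alpha_0]$ we have $0<\rho_{t_0}\le r$. The quantity
$$|z_{t_0}|^2-2=\rho_{t_0}\left(2\sqrt2\cos\theta_{t_0}+\rho_{t_0}\right)$$
is continuous in $\alpha$, positive at $\alpha=0$ and negative at $\alpha=\alpha_0$. Fix an $\alpha$ at which it vanishes.

After time $t_0$, the flow stays in $\{\rho\le r\}$, where $\varphi_\alpha=0$. There each $a_i^2-1$ decays exactly as $e^{-2t}$. Thus, for all $t\ge t_0$,
$$|z_t|^2=2,\qquad|z_t-z_\infty|\ge ce^{-2t}.$$

**Conclusion.** Lemma 3 gives the lower bound on $W_t$, and $|D_t|\le C\sqrt d$ for $t\ge t_0$. Both $\pi_t$ and $\pi_\infty$ have mean zero.

By contraction, $x\mapsto\mathbb E[\langle v,X_t\rangle\mid X_0=x]$ is $|v|$-Lipschitz. Apply (5) first conditionally on $X_0$, and then to $X_0=\lambda X$. This shows that $\pi_t$ satisfies the hypothesis of Lemma 1 with $\tau^2=(1+\lambda^2)/m$. Since $W_t\le W_0\le C\sqrt d$, Lemma 1 bounds both orientations of $u_n$ as claimed.

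Finally, $\rho(Z(x))$ is $N^{-1/2}$-Lipschitz in $x$. By Lemma 3, its mean is $O(N^{-1/2})$ under both the target and the standard Gaussian. By (5), both give probability at least $1-Ce^{-cd}$ to $\{\rho(Z(x))<r\}$. Their conditional laws on this set coincide, which proves the total variation bound. ∎

*Proof of Theorem 2.* We first make an observation used for both lower bounds. Fix a function $\varphi$ with $k=j=1$ and a time $t$ at which $|z_t|<1$. By (7) and (9), $u_n(\pi_t,\pi_\infty)<0$ for all large $d$ and all $n\le e^{\gamma d}$, provided that $\gamma$ is small enough. Moreover, since $\lambda=2$, we have $W_t/W_0\to|z_t-1|$ as $d\to\infty$.

**Part (i).** Put $\varepsilon=\kappa-1$. Lemma 5 and the observation give the lower bound.

For the upper bound, choose $\gamma$ so that $\eta\le\varepsilon/4$. By (7) and Lemma 2, with $K=3$,
$$u_n(\pi_t,\pi_\infty)\ge3\sigma^2\left(\tfrac14e^{-2t}-C\varepsilon^2e^{-t}\right).$$
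If the left-hand side is at most zero, then $e^{-t}\le C\varepsilon^2$. Lemma 2 then gives $W_t\le C\varepsilon^3\sigma=C\varepsilon^3W_0$.

**Part (ii), upper bound.** Put $\Lambda=\log2\kappa$ and choose $\gamma$ so that $\eta\le1/\Lambda$. Suppose that $u_n(\pi_t,\pi_\infty)\le0$ and $W_t>0$. By (2) and (7),
$$\cos\theta_t\le1/\Lambda-e^{-\ell_t}/2.$$
If $\ell_t\le5/\Lambda$, this implies $\theta_t\ge2\pi/3-O(1/\Lambda)$. Proposition 1 then gives $\ell_t\ge(4\pi^2/9-o(1))/\Lambda$. The same bound holds if $\ell_t>5/\Lambda$, because $5>4\pi^2/9$. Since $W_t/W_0=e^{-\ell_t}$, the upper bound follows.

**Part (ii), lower bound.** Apply Lemma 4 with $\theta_*=2\pi/3$ and $a_*=1/4$. The stated form of $z_t$ forces $a_t\ge1/2$, so $\theta=\theta_*$ and
$$|z_t|^2-1=e^{-2\ell}-e^{-\ell}<0.$$
The constraint $M\le\kappa$ allows $b=(1-o(1))(\log\kappa)/\theta_*$. Therefore
$$|z_t-1|=e^{-\ell}\ge1-\frac{\theta_*^2+o(1)}{\log\kappa}.$$
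Apply the observation, with $d_0$ large enough that $W_t/W_0$ is within $\Lambda^{-2}$ of its limit. ∎

*Proof of Theorem 3.* By (9), each example with $k=j=1$ has $\operatorname{sd}(\pi_t)/\sigma\to a_t$ as $d\to\infty$. If its condition number is at most $\kappa$, it therefore shows that $S_\lambda(\kappa)\le a_t$.

**Part (i).** With $\varepsilon=\kappa-1$, Lemma 5 gives $S_\lambda(\kappa)\le1-c\varepsilon^4$. Conversely, Lemma 2 gives
$$\operatorname{sd}(\pi_t)^2-\sigma^2=D_t-|\mathbb EX_t|^2\ge K\sigma^2\left(\tfrac12e^{-2t}-C\varepsilon^2e^{-t}\right)\ge-C\varepsilon^4\sigma^2 .$$

**Part (ii).** We may suppose that $W_t>0$. Put $\Lambda=\log2\kappa$. By Proposition 1,
$$\operatorname{sd}(\pi_t)/\sigma\ge1+(\lambda-1)e^{-\ell_t}\cos\theta_t .$$
For the lower bound, it suffices to show that $-e^{-\ell_t}\cos\theta_t\le1-(\pi^2-o(1))/\Lambda$. This holds if $\ell_t\ge10/\Lambda$, and also if $\theta_t\le\pi-\Lambda^{-1/3}$. In the remaining case, Proposition 1 gives
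$$\ell_t\ge\frac{(\pi-\Lambda^{-1/3})^2}{\Lambda+10/\Lambda},$$
which again suffices.

For the upper bound, apply Lemma 4 with $\theta_*=\pi-2/b$ and $a_*=b^{-2}$. In either alternative of that lemma,
$$a_t\le2-\lambda+(\lambda-1)\pi/b+O(b^{-2}).$$
Here $M\le C_\lambda b^8e^{\pi b}$, so we may take $b=(1-o(1))(\log\kappa)/\pi$.

**Part (iii).** The lower bound is (6). For the upper bound, use $\lambda-1>1$ to fix $b\ge b_0$ with
$$(\lambda-1)e^{-\pi/b-C_0/b^2}\cos(2/b)>1 .$$
Apply Lemma 4 with $\theta_*=\pi-2/b$. The alternative $\theta=\theta_*$ would give $a_t<0$, so $a_t=a_*$. As $b$ is fixed, $M\le Ca_*^{-2}$. We may therefore take $a_*=C\kappa^{-1/2}$ for large $\kappa$. Bounded values of $\kappa$ are covered by $S_\lambda(\kappa)\le1$. ∎

*Proof of Theorem 4.* Take the example of Lemma 5 with $\varepsilon=\min(1,\kappa-1)$, and write $a=a_T\in(0,1)$. For $X\sim\pi_\infty$, let $\nu$ be the law of
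$$\bar x+a(X-\bar x)+(0,\sqrt Ns_T).$$
By Lemma 3, $\mathcal W_2(\pi_T,\nu)\le C$.

Let $\Delta_n=\mathbb E\mathcal W_2^2(\hat\mu_n',\hat\mu_n)$ for $\mu=\pi_\infty$. Translating one sample, or scaling it by a positive factor, leaves the optimal assignment unchanged. Expanding the squared costs therefore gives
$$u_n(\nu,\pi_\infty)=\mathcal W_2^2(\nu,\pi_\infty)-(1-a)\Delta_n .$$
By coupling the samples, the map $\nu\mapsto(\mathbb E\mathcal W_2^2(\hat\nu_n,\hat\mu_n))^{1/2}$ is 1-Lipschitz in $\mathcal W_2$. Its values here are $O(\sqrt d)$. Hence, uniformly in $n$,
$$u_n(\pi_T,\pi_\infty)\le W_T^2-(1-a)\Delta_n+C\sqrt d. \tag{12}$$

It remains to bound $\Delta_n$ from below. Smoothness of $V$ bounds the target density by $(M/(2\pi))^{d/2}$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$. Any $n$ such balls thus have total probability at most $n(eMR^2/d)^{d/2}$, which is at most $1/2$ for $R^2=dn^{-2/d}/(4eM)$.

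Each point of $\hat\mu_n'$ is therefore at distance at least $R$ from all points of $\hat\mu_n$ with probability at least $1/2$. This gives $\Delta_n\ge R^2/2$. If $n\le(cd)^{d/4}$ and $c$ is small enough, the last term of (12) is at most $(1-a)R^2/4$, and the result follows. ∎
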